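# Exact Learning in the Hash-Coded Cerebellar Model Articulation Controller

Claude

*Autonomous unpublished manuscript*

**Abstract**—The convergence theorem of Wong and Sideris for the cerebellar model articulation controller (CMAC) assumes that every association cell has its own weight. We remove this assumption. Suppose that each input excites at least two cells and that the cells are hashed independently and uniformly into $M$ addresses. Take any $N<M$ inputs, of any dimension, on which the unhashed network can fit all targets. We bound the logarithm of the probability that the hashed network can also do so, from above and below, by a one-variable maximum. The bounds match up to an arbitrarily small relative change $\delta$ in $M$ and up to additive and multiplicative constants that depend only on $\delta$. We also determine the memory needed by each such training set up to a universal factor. For one-dimensional inputs it has order $N+K$, where $K$ is an explicit count of pairs of cells.

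## I. INTRODUCTION

Albus [1] designed CMAC with hash coding, since a multidimensional input has too many association cells to store. Wong and Sideris [2] identified its learning rule with Gauss–Seidel iteration and proved that, without hashing, it learns arbitrary targets on distinct one-dimensional inputs. They observed that collisions can destroy this property, and they left the capacity of the hashed network open. Parks and Militzer [3] and He, Xu and Zhang [4] have also analyzed the iteration, the latter without assuming positive definiteness. Convergence of the iteration does not, however, make the error zero. Wang, Schiano and Ginsberg [5] questioned whether hashing helps approximation at all.

The closest mathematical work concerns random matrices. Nelson and Nguyễn [6] showed that hashing with random signs embeds any $N$-dimensional subspace in $O(N^2)$ addresses. Cartis, Fiala and Shao [7] obtained $O(N)$ addresses for subspaces of sufficiently low coherence. These results also control distortion, but they are guarantees for classes of subspaces and do not give the memory needed by a particular one. When no two samples share a cell, the problem is essentially that of random sparse linear equations. Dubois and Mandler [8] and Pittel and Sorkin [9] found the threshold for such equations, and Coja-Oghlan and others [10], [11] treated the rank and the full-rank property for prescribed degrees. In CMAC the samples overlap in an arbitrary fixed pattern. Moreover, an approximate rank is not enough, because the loss of one dimension defeats almost every target.

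In this paper we estimate the probability that no dimension is lost, for each individual training set. We first describe the hashed network. We then prove the main theorem and evaluate it for one-dimensional and for separated inputs.

## II. MECHANISMS OF THE HASHED CMAC

Fix an integer $A\ge2$, written $A^*$ in [2]. A discretized input $x\in\mathbb Z^d$ excites one cell in each of $A$ layers. Its cell in layer $j$ is the point $t\in\mathbb Z^d$ with $x_i\le t_i<x_i+A$ and $t_i\equiv j\pmod A$ for all $i$. For $d=1$ the excited cells are $x,\dots,x+A-1$. We treat one output, since several outputs are learned separately.

Given $N\ge1$ distinct inputs, let $\Theta$ be the matrix whose rows are the indicators of their excited cells. Write $b_t\in\mathbb R^N$ for the column of cell $t$, and $V$ for the row space. A vector in $V$ has the same sum on every layer. Hence **no nonzero vector in $V$ is supported on a single cell**.

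Call the training set *admissible* if the rows of $\Theta$ are independent. This is necessary for fitting all targets, with or without hashing. For $d=1$ it always holds, by the triangular argument of [2]. For $d\ge2$ it must be assumed, contrary to the multidimensional statement in [2]. For example, the indicators of $(0,1)$ and $(1,2)$ have the same sum as those of $(1,1)$ and $(0,2)$. Relations of this kind were studied by Brown, Harris and Parks [12].

Each cell $t$ now receives an independent uniform address $h(t)\in\{1,\dots,M\}$. The hashed matrix has columns
$$s_j=\sum_{h(t)=j}b_t .$$
Let $Z$ be $N$ minus its rank. The samples are presented cyclically. Each presentation adds to the weights the sample's hashed row, multiplied by the output error and divided by the squared norm of that row. This is the rule of Albus whenever the sample's own cells have distinct addresses.

As in [2], learning is Gauss–Seidel iteration for the Gram matrix of the rows. If $Z=0$, that matrix is positive definite, and the error tends to zero geometrically for all targets. If $Z>0$, the representable targets form a proper subspace. Thus
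$$P_M=\Pr(Z=0)$$
is the probability that the conclusion of the theorem in [2] survives hashing.

## III. WHEN A HASHED CMAC LEARNS

How large must $M$ be? The answer depends on how the *unhashed* network tolerates the loss of cells. For a set $S$ of cells in an admissible problem, put
$$f(S)=N-\operatorname{rank}\{b_t:t\notin S\}=\dim\{u\in V:\operatorname{supp}u\subseteq S\}.$$
Let $S_q$ contain each cell independently with probability $q$, and define
$$\nu(q)=\mathbb E f(S_q),\qquad \varphi(q)=q+(1-q)\ln(1-q)=\sum_{j\ge2}\frac{q^j}{j(j-1)},$$
$$\Delta(M)=\max_{0\le q\le1}\,[\nu(q)-M\varphi(q)],\qquad M_c=\sup_{0<q\le1}\frac{\nu(q)}{\varphi(q)}. \tag{1}$$
We have $q^2/2\le\varphi(q)\le q^2$ and $\nu(1)=N$. Also $\nu(q)=O(q^2)$ as $q\to0$, since $f$ vanishes on single cells. Therefore $N\le M_c<\infty$.

**Theorem 1:** Let $A\ge2$, take any admissible training set of $N$ inputs in any dimension, and let $0<\delta<1$.

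(a) For every $M>N$,
$$c_\delta\,\Delta\big((1+\delta)M\big)-C_\delta\ \le\ \ln\frac1{P_M}\ \le\ C_\delta\Big[1+\Delta\big((1-\delta)M\big)\Big]. \tag{2}$$
The left inequality holds for every $M\ge1$.

(b) For every $M\ge1$,
$$1-C\,M_c/M\ \le\ P_M\ \le\ C\,e^{-cM_c/M}. \tag{3}$$

(c) If $M_c\le(1-\delta)M$, and $\nu(q)\le Bq^g$ on $[0,1]$ for some $g\ge2$, then
$$1-P_M\le C_{\delta,g}\,B\,M^{-g/2}.$$

All constants are positive and depend only on their subscripts. In particular, they do not depend on $A$, $d$, $N$ or the inputs.

**Proof:** We hash one address at a time and compare the effect with that of giving some cells weights of their own. Interpolations of this kind, with pinned variables, are used for random linear equations in [10]. Lemma 1 below is Samorodnitsky's matroid inequality [13], with a general base in place of 2. The subset count in Lemma 3 is the argument of Odlyzko [14]. The minimized potential in (9) is in the spirit of the capacity method of Gurvits [15].

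Extend $\nu$ and $\varphi$ to $q>1$ by the constants $N$ and $1$. Since $\varphi(q)/q^2$ extends to a positive continuous function on $[0,1]$,
$$\sup_{0<q\le1}\varphi(\beta q)/\varphi(q)\to1\quad\text{as }\beta\downarrow1. \tag{4}$$

Give each cell an independent uniform label in $(0,M]$, and let its address be the ceiling of its label. For an integer $m\ge0$ and $0\le y\le M-m$, the *network* $(m,y)$ has the columns $s_1,\dots,s_m$ and the columns $b_t$ of all cells with label above $m+y$. The cells with labels in $(m,m+y]$ are called *deleted*. Let $D(m,y)$ be $N$ minus the rank of this network.

Then $D(0,y)$ has the law of $f(S_{y/M})$. The sequence $D(m,0)$ is nondecreasing, from $0$ to $D(M,0)=Z$. Adding $s_{m+1}$ to network $(m,y+1)$ gives network $(m+1,y)$. We write $\mathcal F_m$ for the knowledge of which cells lie at each of the first $m$ addresses.

### Three Lemmas

**Lemma 1:** For $z>0$ and $0\le q\le1$, we have $\mathbb E z^{f(S_q)}\le z^{\nu(zq)}$.

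*Proof:* Assume $z\ne1$, and define $q'\in[0,1]$ by $z^{q'}=1-q+qz$. We show that $\mathbb E z^{f(S_q)}\le z^{\mathbb Ef(S_{q'})}$ for any set function whose one-element increments lie in $[0,1]$, by induction on the number of cells.

Let $f_0$ and $f_1$ be the restrictions with a given cell absent and present. Write $\mathbb E z^{f_i(S_q)}=z^{a_i}$. Then $a=a_1-a_0\in[0,1]$, and concavity of $x^a$ gives
$$\mathbb E z^{f(S_q)}=z^{a_0}(1-q+qz^a)\le z^{a_0}(1-q+qz)^a=(z^{a_0})^{1-q'}(z^{a_1})^{q'}.$$
Apply the induction hypothesis to both factors. Finally, $1-1/x\le\ln x\le x-1$ gives $q'\le zq$ when $z>1$, and $q'\ge zq$ when $z<1$. Since $\nu$ is nondecreasing, the lemma follows. ∎

**Lemma 2:** Let $W\subseteq\mathbb R^J$ be a subspace of dimension $r$.

(i) Let $I$ contain each element of $J$ independently with probability $\theta$. The probability that some $u\in W$ has $\operatorname{supp}u\subseteq I$ and $|\operatorname{supp}u|\ge2$ is at most $r^2\theta^2$.

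(ii) Hash $J$ independently and uniformly into $n>r$ addresses. Summation over the addresses is injective on $W$ with probability at least $\prod_{i=1}^r(1-i/n)$.

*Proof:* (i) Start with $W'=W$. While there is an unexamined coordinate on which $W'$ does not vanish, examine one. If it is outside $I$, replace $W'$ by its subspace vanishing there, which lowers the dimension by one.

A vector $u$ as described stays in $W'$. So at most $r-1$ examined coordinates are outside $I$, and all of $\operatorname{supp}u$ is eventually examined. Hence two of the first $r+1$ examinations find elements of $I$. This has probability at most $\binom{r+1}2\theta^2\le r^2\theta^2$.

(ii) Choose a basis $u_1,\dots,u_r$ and coordinates $t_1,\dots,t_r$ with $u_i(t_i)=1$ and $u_i(t_j)=0$ for $j\ne i$. Hash the other coordinates first, and then $t_1,\dots,t_r$ in order. The image of $u_i$ is a known vector plus a uniformly chosen standard unit vector. An affine subspace of dimension at most $i-1$ contains at most $i$ standard unit vectors. So this image lies in the span of the earlier images with probability at most $i/n$. ∎

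**Lemma 3:** Put $w=\Delta((1-\delta)M)$. There is $z=z(\delta)>1$ such that, for integers $m,y\ge0$ with $m+y\le M$,
$$\mathbb E z^{D(m,y)}\le\exp\!\big[w+C_\delta(1+y^2/M)\big]. \tag{5}$$

*Proof:* Let $k\ge2$ be an integer, to be chosen below. Put $z=k/(k-1)$ and $L(m,y)=\mathbb E z^{D(m,y)}$. Always $L(m+1,y)\le L(m,y+1)$. We claim that, when $y+1\ge k$,
$$L(m+1,y)\le\Big(1-\frac1k\Big)L(m,y+1)+\frac1k\,L(m,y+1-k). \tag{6}$$

Condition on the set $J$ of cells with labels in $(m,m+k]$ and on the labels of all other cells. Put $D=D(m,y+1)$. Let $R$ be the rank gained by adding all $b_t$, $t\in J$, to network $(m,y+1)$. Choose $J_0\subseteq J$ of size $R$ whose columns are independent modulo the span of that network.

Each cell of $J$ goes to address $m+1$ independently with probability $1/k$. Given the outcomes on $J\setminus J_0$, at most one outcome on $J_0$ leaves $s_{m+1}$ in the span. That outcome has probability at most $(1-1/k)^R=z^{-R}$. The conditional mean of $z^{D(m+1,y)}$ is therefore at most
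$$z^{D-1}+(z^D-z^{D-1})z^{-R}=(1-1/k)z^D+z^{D-R}/k .$$
Unconditionally, $D-R$ has the law of $D(m,y+1-k)$. This proves (6).

Let $\xi_1,\xi_2,\dots$ be independent, equal to $1$ with probability $1-1/k$ and to $1-k$ otherwise. Put $Y_0=y$. Let $Y_{j+1}=Y_j+\xi_{j+1}$ if $Y_j\ge k-1$, and $Y_{j+1}=Y_j+1$ otherwise. Iterating the two inequalities for $L$ gives $L(m,y)\le\mathbb E L(0,Y_m)$.

Since $Y_{j+1}\le\max(Y_j+\xi_{j+1},k-1)$, reversing the increments shows that $Y_m$ is stochastically at most $y+k+MQ$, where
$$Q=\frac1M\max_{0\le j\le M}(\xi_1+\dots+\xi_j)\in[0,1].$$
By Lemma 1,
$$L(m,y)\le\mathbb E\,z^{\nu(zQ+z(y+k)/M)}. \tag{7}$$

The $\xi_j$ have mean zero, and $\mathbb E e^{\lambda\xi_j/k}\le\exp[(\lambda-1+e^{-\lambda})/k]$. Doob's maximal inequality with $\lambda=-\ln(1-q)$ gives $\Pr(Q\ge q)\le e^{-M\varphi(q)/k}$; the case $q=1$ follows by a limit. Thus $U=M\varphi(Q)/k$ satisfies $\Pr(U\ge x)\le e^{-x}$ for all $x\ge0$.

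By (4), choose $\beta_0>1$ with $\varphi(\beta_0q)\le(1+\delta/4)\varphi(q)$ on $[0,1]$. Choose $k$ so that $z\le\min\{(1+\beta_0)/2,\ 1+\delta/4\}$. For $x\ge0$, either $zq+x\le\beta_0q$ or $zq+x\le C_\delta x$. Hence
$$\varphi(zq+x)\le(1+\delta/4)\varphi(q)+C_\delta x^2 .$$
Now use $\nu\le w+(1-\delta)M\varphi$, $\ \ln z\le z/k\le1$, and $(1-\delta)(1+\delta/4)^2\le1-\delta/2$. They give
$$z^{\nu(zQ+z(y+k)/M)}\le\exp\!\big[w+(1-\delta/2)U+C_\delta(1+y^2/M)\big]. \tag{8}$$
Since $\mathbb E e^{(1-\delta/2)U}\le2/\delta$, (5) follows. ∎

### The Lower Bound on the Probability of Learning

We prove the right inequality in (2). Let $E_m$ be the event $D(m,0)=0$, which is determined by $\mathcal F_m$. These events decrease. Put $p_m=\Pr(E_m)$, so that $p_0=1$ and $p_M=P_M$.

Take an integer $1\le y\le M-m$. Condition on $\mathcal F_m$ and on the deleted set $J$ of network $(m,y)$. Define
$$W=\{(v\cdot b_t)_{t\in J}: v\text{ is orthogonal to all columns of network }(m,y)\}.$$
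On $E_m$ the map from $v$ to $(v\cdot b_t)_{t\in J}$ is injective, so $\dim W=D(m,y)$.

Suppose $E_m$ holds and $E_{m+1}$ fails. Then $W$ contains a nonzero vector that is supported on the cells of address $m+1$ and has sum zero. Its support has at least two cells. Lemma 2(i) with $\theta=1/y$ gives
$$1-p_{m+1}/p_m\le\mathbb E[D(m,y)^2\mid E_m]/y^2 .$$

Put $H_m=1+w+\ln(1/p_m)$. By (5) and Markov's inequality,
$$\Pr(D(m,y)\ge x\mid E_m)\le z^{-x}\exp[H_m+C_\delta(1+y^2/M)].$$
Integrating this tail gives a constant $C_1=C_1(\delta)\ge1$ such that
$$\mathbb E[D(m,y)^2\mid E_m]\le C_1H^2\quad\text{whenever } H\ge H_m\text{ and }y=\lceil\sqrt{MH}\rceil\le M-m .$$
Let $\bar H=(1+w)e^{2C_1}$. There are two cases.

Suppose first that $\bar H>M/(8C_1)$. Lemma 2(ii), applied to $V$ with $N<M$, gives $P_M\ge M!/M^M\ge e^{-M}$. So $\ln(1/P_M)\le8C_1\bar H$, as required.

Suppose next that $\bar H\le M/(8C_1)$, and put $n=\lceil\sqrt{M\bar H}\rceil\le M$. We claim that
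$$H_m\le(1+w)(1+2C_1/M)^m\le\bar H\qquad(0\le m\le M-n).$$
This holds for $m=0$. If it holds for some $m<M-n$, take $y=\lceil\sqrt{MH_m}\rceil\le n$. Then $p_{m+1}\ge p_m(1-C_1H_m/M)$ and $C_1H_m/M\le1/8$. Hence $H_{m+1}\le H_m(1+2C_1/M)$, which proves the claim.

Now take $m=M-n$ and $y=n$. Given $E_m$, with probability at least $1/2$,
$$r=D(m,n)\le\sqrt{2C_1}\,\bar H\le n/2 .$$
In that event Lemma 2(ii) shows that hashing into the last $n$ addresses is injective on $W$ with probability at least $2^{-r}$. Injectivity gives $Z=0$. Therefore
$$\ln(1/P_M)\le\bar H+\ln2+\sqrt{2C_1}\,\bar H\le C_\delta(1+w).$$

### The Upper Bound on the Probability of Learning

We prove the left inequality in (2). We use one result of Brändén and Huh [16, Theorems 4.10 and 2.30]. For a matroid on a finite set $G$ and $0<\zeta\le1$, the polynomial
$$\sum_{F\subseteq G}\zeta^{-\operatorname{rank}F}\,x_0^{|G|-|F|}\prod_{t\in F}x_t$$
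is Lorentzian, and hence log-concave on the positive orthant.

Put $\beta=1+\delta/2$ and $\kappa=12/\delta$. By (4), choose $\zeta=\zeta(\delta)\in(0,1)$ such that $(\beta/\zeta)\varphi(q/\zeta)\le(1+\delta)\varphi(q)$ on $[0,1]$. Put $a=1/\zeta-1$. With $n=M-m\ge1$, define
$$\ell_m(y)=\mathbb E[\zeta^{D(m,y)}\mid\mathcal F_m],\qquad \Psi_m=\min_{0\le y\le n}\ell_m(y)\,e^{a\beta n\varphi(y/n)}. \tag{9}$$
Given $\mathcal F_m$, each remaining cell is deleted independently with probability $y/n$. So $\ell_m$ is a positive nonincreasing polynomial on $[0,n]$. It is also log-concave: apply the quoted result to the remaining columns modulo $s_1,\dots,s_m$, with $x_0=y/n$ and $x_t=1-y/n$.

Let $y$ be the least minimizer in (9), and put $q=y/n$. Since $\varphi'(q)\to\infty$ as $q\uparrow1$, we have $y<n$. If $y>0$, then
$$-\ell_m'(y)/\ell_m(y)=a\lambda,\qquad\text{where }\lambda=-\beta\ln(1-q). \tag{10}$$
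Let $\tau$ be the first $m$ for which $n\le4\kappa$ or $y^2<\kappa n$.

*Before time $\tau$, the process $\Psi_m$ is a supermartingale.* Here $y\ge2$ and $q^2\ge\kappa/n$. Write $D=D(m,y)$. Let $\Pi$ count the deleted cells whose columns lie outside the span of network $(m,y)$. Differentiating with respect to the deletion probability of each cell gives
$$-\ell_m'(y)=\frac ay\,\mathbb E[\zeta^D\Pi\mid\mathcal F_m].$$
By (10), $\Pi$ has mean $y\lambda$ under the conditional law reweighted by $\zeta^D$.

The column $s_{m+1}$ can raise the rank only if one of these $\Pi$ cells has address $m+1$. Jensen's inequality under the reweighted law therefore gives
$$\mathbb E[\ell_{m+1}(y-1)\mid\mathcal F_m]\le\ell_m(y)(1+a\gamma),\qquad\gamma=1-(1-1/y)^{y\lambda}. \tag{11}$$
Since $1\le\beta\le2$, Taylor's theorem gives
$$1-e^{-\lambda}=1-(1-q)^\beta\le\beta q-\beta(\beta-1)q^2/2\le\beta q-3\beta/n .$$
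Also $(1-1/y)^{y\lambda}\ge e^{-\lambda}-\lambda e^{-\lambda}/(y-1)$, and $\lambda e^{-\lambda}\le1-e^{-\lambda}\le\beta q$. As $q/(y-1)\le2/n$, we obtain $\gamma\le\beta(q-1/n)$. On the other hand,
$$n\varphi\Big(\frac yn\Big)-(n-1)\varphi\Big(\frac{y-1}{n-1}\Big)=1-(n-y)\ln\frac n{n-1}\ge\frac{y-1}{n-1}\ge q-\frac1n .$$
Use $y-1$ as a trial point for $\Psi_{m+1}$. Then (11) gives $\mathbb E[\Psi_{m+1}\mid\mathcal F_m]\le\Psi_m$.

*At time $m=\tau$, we have $\zeta^Z\le C_\delta\Psi_m$.* If $n\le4\kappa$, then $Z\ge D(m,n)-n$, and so
$$\zeta^Z\le\zeta^{-4\kappa}\ell_m(n)\le\zeta^{-4\kappa}\Psi_m .$$
Otherwise $q<1/2$, so $\lambda\le3q$ and $y\lambda\le3\kappa$. Since $Z\ge D(m,0)$, log-concavity and (10) give
$$\zeta^Z\le\ell_m(0)\le e^{ay\lambda}\ell_m(y)\le e^{3a\kappa}\Psi_m .$$
This also holds trivially when $y=0$.

Optional stopping now yields $P_M\le\mathbb E\zeta^Z\le C_\delta\Psi_0$. For any $q\in[0,1]$, take the trial point $y=M\min(1,q/\zeta)$. Then $\ell_0(y)\le\zeta^{\nu(q)}$, by Lemma 1 if $q\le\zeta$, and because $\ell_0(M)=\zeta^N$ otherwise. By the choice of $\zeta$,
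$$\Psi_0\le\exp\big\{-(1-\zeta)[\nu(q)-(1+\delta)M\varphi(q)]\big\}.$$
Optimizing over $q$ completes the proof of (a).

### Parts (c) and (b)

In (c) we have $w=0$. Put $X=\nu(zQ+zk/M)$, in the notation of Lemma 3. By (7) with $m=M$ and $y=0$,
$$1-P_M\le\frac{\mathbb E z^Z-1}{z-1}\le\frac{\mathbb E z^X-1}{z-1}\le\mathbb E[Xz^X].$$
Since $Q^2\le2kU/M$, we have $X\le C_{\delta,g}B\,((1+U)/M)^{g/2}$. By (8), $z^X\le C_\delta e^{(1-\delta/2)U}$. The exponential tail of $U$ proves (c).

When $M\ge2M_c$, the left inequality in (3) is the case $\delta=1/2$, $g=2$, $B=M_c$. For smaller $M$ it is trivial if $C\ge2$.

For the right inequality in (3), choose $q_1\in(0,1]$ with $\nu(q_1)=1$. By Lemma 1, $r=f(S_{q_1/2})$ satisfies $\mathbb E2^r\le2$. Since $r^3\le4\cdot2^r$ for integers $r\ge0$, we get $\mathbb Er^3\le8$.

For $q\le q_1/2$, obtain $S_q$ by keeping each cell of $S_{q_1/2}$ with probability $2q/q_1$. Nonzero vectors in $V$ have at least two cells in their support, so Lemma 2(i) gives
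$$\nu(q)\le(2q/q_1)^2\,\mathbb E r^3\le32q^2/q_1^2 .$$
The final bound also holds on $[q_1/2,q_1]$, where $\nu\le1$. As $M_c\le2\sup\nu(q)/q^2$, there is a $q\in[q_1,1]$ with
$$\nu(q)\ge\max\{1,\ M_cq^2/64\}.$$

The function $\nu$ is convex on $[0,1]$. Indeed, its derivative is the sum over $t$ of the probability that $b_t$ is outside the span of the other surviving columns, and each such probability is nondecreasing. Put $x=M_c/(256M)$. If $1\le x\le1/q$, convexity and $\nu(0)=0$ give
$$\Delta(3M/2)\ge\nu(xq)-2Mx^2q^2\ge x\nu(q)/2\ge x/2 ,$$
and (a) with $\delta=1/2$ gives the bound. If $x>1/q$, then $M<\nu(q)/(4q)\le N/4$, so $P_M=0$. If $x<1$, it suffices to enlarge $C$. This completes the proof of Theorem 1. ∎

## IV. ONE-DIMENSIONAL AND SEPARATED INPUTS

For $d=1$ the order of $M_c$ can be read from the inputs. Link the cells $t$ and $t+A$ whenever both $t$ and $t+1$ are training inputs. The links form disjoint chains. Let $K$ be the number of unordered pairs of cells that lie in a common chain.

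**Theorem 2:** For $A\ge2$ and any $N$ distinct one-dimensional inputs,
$$\max(N,2K)\le M_c\le2N+4K,\qquad 1-C\,\frac{N+K}M\le P_M\le e^{-K/M}.$$

**Proof:** Write $e_t$ for the unit vector of cell $t$. The indicators of inputs $t$ and $t+1$ differ by $e_t-e_{t+A}$. So $e_t-e_{t'}\in V$ whenever $t$ and $t'$ share a chain, and a collision between them forces $Z>0$. A chain of $n$ cells has no collision with probability at most $e^{-\binom n2/M}$. Different chains are independent, which gives $P_M\le e^{-K/M}$. Also $\nu(q)\ge Kq^2+O(q^3)$ as $q\to0$, so $M_c\ge2K$.

By (1) and (3), it remains to prove $\nu(q)\le(N+2K)q^2$.

Take the directed path on the integers from the least input to the greatest input plus $A$. Regard cell $t$ as the edge from $t$ to $t+1$. Glue $x$ to $x+A$ for each input $x$. The resulting graph is connected, has no loops, and has cycle rank $N$. Each vertex is an arithmetic progression of step $A$. The $N$ indicators are independent circulations, so $V$ is the space of all circulations. Hence $f(S)$ is the cycle rank of the edge set $S$. Two edges have the same tail and the same head exactly when their cells share a chain.

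Order the vertices $v$ by their largest elements $t_v$. Let $d_v$ count the edges joining $v$ to later vertices. Every vertex but the last has such an edge, namely the edge $t_v$. So $\sum(d_v-1)=N$, where all sums omit the last vertex.

Choosing at most one edge from each vertex to a later vertex always gives a forest. Therefore
$$\nu(q)\le\sum_v\mathbb E\big(\operatorname{Bin}(d_v,q)-1\big)^+\le q^2\sum_v\binom{d_v}2 .$$

A later vertex that receives an edge from $v$ lies in the residue class of $t_v+1$. It contains an element at most $t_v+1$ and an element above $t_v$, so it contains $t_v+1$. Likewise, a later vertex that sends an edge to $v$ contains $t_v-1$. Thus the $d_v$ edges form two parallel bundles, of sizes $\mu\ge1$ and $\mu'\ge0$.

Put $K_v=\binom\mu2+\binom{\mu'}2$, so that $\sum K_v=K$. Since $(\mu-1)(\mu'-1)\le K_v$,
$$\binom{d_v}2=K_v+(d_v-1)+(\mu-1)(\mu'-1)\le d_v-1+2K_v .$$
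Summing over $v$ completes the proof. ∎

Thus the arrangement of the inputs matters greatly.

- If no two inputs are adjacent, then $K=0$ and $N\le M_c\le2N$, whatever the value of $A$.
- For $N$ consecutive inputs, $M_c$ has order $N+N^2/A$.
- For even $N$ and the inputs $jA$ and $jA+1$, $0\le j<N/2$, it has order $N^2$.

When $K\ge N$ and $M\ge M_c$, Theorem 2 also shows that the failure probability $O(M_c/M)$ in (3) has the right order.

With wider spacing the leading constant can be found. For an integer $g\ge3$ put
$$\alpha_g=\min_{0<q\le1}\varphi(q)/q^g .$$
These are the known thresholds for random binary equations with $g$ variables each [8], [9]. For example, $\alpha_3\approx0.918$ and $\alpha_4\approx0.977$.

**Corollary:** Let $3\le g\le A$ and $0<\delta<1$. Suppose that the first coordinates of the inputs, in any dimension, differ pairwise by at least $g$. If $N\le(1-\delta)\alpha_gM$, then
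$$1-P_M\le C_{\delta,g}M^{1-g/2}.$$
Conversely, take the one-dimensional inputs $0,g,\dots,(N-1)g$, with $g$ fixed and dividing $A$, and with $A=o(N)$. If $N\ge(1+\delta)\alpha_gM$, then $P_M\to0$ as $N\to\infty$.

**Proof:** Sort the samples by first coordinate. Each has $g$ cells excited by no earlier sample. The samples that retain one of these cells after deletion give a nonsingular triangular submatrix. So the set is admissible and $\nu(q)\le Nq^g$. Hence $M_c\le N/\alpha_g$, and Theorem 1(c) applies with $B=N\le M$.

In the converse, $V$ has codimension $A/g-1$ in the span of the indicators of $N+A/g-1$ disjoint blocks of $g$ cells. Thus $\nu(q)\ge Nq^g-A/g$. Taking the $q$ that defines $\alpha_g$ shows that $\Delta((1+\delta/2)M)\to\infty$. Theorem 1(a) gives $P_M\to0$. ∎

The numerical example in [2] has spacing $4$ and $A=31$. For long training sets of that form, $1.03$ addresses per sample suffice with probability tending to one. Avoiding all collisions with constant probability would require on the order of $N^2$ addresses.

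## V. CHOOSING THE MEMORY OF A CMAC

For an admissible training set and a fixed $\delta$, the results give the following rules.

1) If $M\ge M_c/(1-\delta)$, a random hash function permits exact learning with probability bounded below in terms of $\delta$ alone. On average, a bounded number of draws finds one.
2) A memory of $CM_c/\varepsilon$ addresses makes the failure probability at most $\varepsilon$.
3) The probability of exact learning is exponentially small in $\Delta((1+\delta)M)$.

The function $\nu$ depends only on the inputs. It can be estimated by deleting random columns of $\Theta$, before any hash function or target is chosen.

These results concern fully random hashing into one table. They do not cover the separate submemories suggested in [2], and they do not bound the ratio of the geometric convergence. We have not optimized the constants.
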